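# The exact effect of a noisy panel in a functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar response $Y$ depends linearly on a random function $X$, of which only a panel of $L$ noisy copies is observed. Bereswill and Johannes obtained the minimax rate for the slope function when $L\ge2$ and the weight sequences of the problem satisfy two side conditions. We determine the order of the minimax risk without these conditions, uniformly in the sample size, the panel size $L\geq1$ and the noise level of the panel. In their two standard examples we also find the exact asymptotic risk. In the polynomial example it is attained by a fully data-driven estimator, although the eigenfunctions of the covariance operator are unknown. The constant reveals an explicit critical panel size $L^*$. Not knowing the covariance of $X$ is asymptotically free if and only if $L\ge L^*$. Not knowing the covariance of the noise is free if and only if $L\ge L^*+1$.

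## 1. Introduction

Functional linear regression relates a real response $Y$ to a random element $X$ of an infinite dimensional separable Hilbert space $(\mathbb H,\langle\cdot,\cdot\rangle)$ through
$$Y=\langle\beta,X\rangle+\sigma\varepsilon,\qquad\sigma>0.\tag{1a}$$
The regressor is often recorded with error. We suppose that it is seen only through the panel
$$Z_\ell=X+\varsigma\,\Xi_\ell,\qquad\varsigma\ge0,\quad\ell=1,\dots,L,\tag{1b}$$
and we estimate the slope $\beta$ from $n$ independent copies of $(Y,Z_1,\dots,Z_L)$.

For an observed regressor, minimax rates are given by Hall and Horowitz [2007] and Cardot and Johannes [2010], and adaptive estimators by Comte and Johannes [2012]. Meister [2011] finds the exact constant and shows that it is unchanged when the law of $X$ is unknown. Model (1a)–(1b) is studied by Bereswill and Johannes [2011, 2013], whose theorem is our starting point.

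Recent work concerns noisy point evaluations of $X$, a related scheme which we do not treat. Yan and Yao [2026a,b] obtain minimax rates from sparse to dense random designs. Cai and Li [2026] obtain rates and adaptive procedures when the eigenfunctions are known, and Sphabmixay [2026] considers regular grids. For high-dimensional prediction with measurement error, the preprint arXiv:2612.42617 identifies a contribution of unknown eigenspaces to the rate. These results on noisy regressors describe the risk up to constants.

This paper strengthens the theorem of Bereswill and Johannes in two ways. First, we find the order of the risk under their basic monotonicity assumption alone, with constants free of $n$, $L$ and $\varsigma$. Second, we find the exact asymptotic risk over their classes in both of their examples. In the polynomial example we attain it adaptively, and the response behaves as if its error variance were $\sigma^2+\tau\|\beta\|^2$, where $\tau$ is
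$$\tau_1=\frac{\varsigma^2}{L+\varsigma^2/d},\qquad\tau_2=\frac{\varsigma^2}{L}\qquad\text{or}\qquad\tau_3=\frac{\varsigma^2}{L-1}.\tag{2}$$
The three values apply when both covariance operators are known, when that of $X$ is unknown, and when that of the noise is unknown too. The constant $d$ bounds the norm of the covariance operator of $X$.

Section 2 sets out the assumptions and recalls the earlier theorem. Section 3 gives matching finite-sample bounds, and Section 4 gives the exact asymptotics. All proofs are in the Appendix.

## 2. Background to the methodology

The variables $X,\varepsilon,\Xi_1,\dots,\Xi_L$ are independent, centred and Gaussian. The error $\varepsilon$ has variance one and $X$ has covariance operator $\Gamma$. Each $\Xi_\ell$ is a process indexed by $\mathbb H$ with covariance operator $K\le I$. The case $K=I$ is white noise.

Put $t:=\varsigma^2/L$. By an orthogonal transformation, the panel is equivalent to its mean $\bar Z$ and $L-1$ contrasts $W_\ell$. The mean has covariance $\Sigma:=\Gamma+tK$. The contrasts, scaled to have covariance $tK$, are independent of each other and of $(Y,\bar Z)$.

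Fix an orthonormal basis $\{\psi_j\}$, which need not diagonalize $\Gamma$. Write $f_j=\langle f,\psi_j\rangle$ and $\|f\|_w^2=\sum_jw_jf_j^2$. For $\rho>0$ and $d>1$, the slope and the covariance operator range over
$$\mathcal F_\gamma^\rho=\{f:\|f\|_\gamma^2\le\rho\},\qquad\mathcal N_\lambda^d=\{\Gamma\text{ positive, nuclear}:\ d^{-1}\|f\|_\lambda\le\|\Gamma f\|\le d\|f\|_\lambda\ \ \forall f\}.$$
The loss is $\|\cdot\|_\omega^2$.

**ASSUMPTION (A.1).** *The sequences $\omega,\gamma,\lambda$ are positive with first term $1$. The sequences $\gamma$ and $\gamma/\omega$ are non-decreasing, $\lambda$ and $\lambda/\omega$ are non-increasing, and $\sum_j\lambda_j^{1/2}<\infty$.*

We distinguish three settings, with minimax risks $\mathcal R_1\le\mathcal R_2\le\mathcal R_3$.

1. $K=I$ and $\Gamma$ is known: $\mathcal R_1=\sup_\Gamma\inf_{\check\beta}\sup_\beta\mathbb E\|\check\beta-\beta\|_\omega^2$.
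2. $K=I$ and $\Gamma$ is unknown: $\mathcal R_2=\inf_{\check\beta}\sup_{\Gamma,\beta}\mathbb E\|\check\beta-\beta\|_\omega^2$.
3. $L\ge2$, and both $\Gamma$ and $K$ are unknown, with $d^{-1}I\le K\le I$: $\mathcal R_3=\inf_{\check\beta}\sup_{K,\Gamma,\beta}\mathbb E\|\check\beta-\beta\|_\omega^2$.

Bereswill and Johannes [2011] show that $\mathcal R_1$ and $\mathcal R_2$ are of order
$$\delta^*_{n,L,\varsigma}=\min_{m\ge1}\max\Big(\frac{\omega_m}{\gamma_m},\ \sum_{j\le m}\frac{\omega_j}{n\sqrt{\lambda_j}},\ \sum_{j\le m}\frac{\varsigma^2\omega_j}{Ln\lambda_j}\Big).$$
Besides (A.1), they assume that the three terms are comparable at the minimizer (their Assumption A.2). Their upper bound also needs $\sup_mm^4\lambda_m/\gamma_m<\infty$ and $L\ge2$. Their constants depend on $\varsigma$, and their estimator depends on $\omega,\gamma,\lambda$ and $\varsigma$.

**Examples of weights.** In both of their examples $\gamma_j=j^{2p}$ and $\omega_j=j^{2s}$, with $p>0$ and $s<p$.

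(*p-p*) $\lambda_j=j^{-2a}$ with $a>1$ and $s\ge-a$. We put $\kappa:=2(p-s)/(2p+2a+1)\in(0,1)$.

(*p-e*) $\lambda_j=\exp(1-j^{2a})$ with $a>0$.

We write $x_n\asymp y_n$ if the ratio is bounded away from $0$ and $\infty$, and $x_n\simeq y_n$ if it tends to $1$. Throughout,
$$\mu_j:=\lambda_j^{1/2},\qquad q_j(x):=\frac{x}{\mu_j}+\frac{x^2t}{\mu_j^2},\qquad q_j:=q_j(1).$$
Finally, $P_m$ is the orthogonal projection onto $\mathbb H_m=\operatorname{span}(\psi_1,\dots,\psi_m)$, and $\Gamma_m,\Sigma_m$ are the compressions of $\Gamma,\Sigma$ to $\mathbb H_m$.

## 3. The effect of the noise for arbitrary weights

For real $x>0$ define $B_m=\omega_m/\gamma_m$, $V_m(x)=\frac{1+t}{x}\sum_{j\le m}\omega_jq_j$ and
$$\delta_x:=\min_{m\ge0}\max\{B_{m+1},V_m(x)\}=\max_{m\ge1}\min\{B_m,V_m(x)\}.\tag{3}$$
Let $m(x)$ be the largest $m\geq1$ with $V_m(x)\le B_m$, or $0$ if there is none. Since $\omega_j\ge B_m$ for $j\le m$, and $q_j\geq1$, we have
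$$\frac{1+t}{x}\sum_{j\le m(x)}q_j\le1,\qquad m(x)\le x.\tag{4}$$
By monotonicity, both expressions in (3) equal $\max\{B_{m(x)+1},V_{m(x)}(x)\}$. Also $\delta_{x/c}\le c\,\delta_x$ for $c\ge1$.

**THEOREM 1 (Lower bound).** *Under (A.1) there is $c>0$, depending only on $\sigma,\rho,d$ and $\omega_2/\gamma_2$, such that $\mathcal R_2\ge c\,\delta_n$ for all $n,L\ge1$ and $\varsigma\ge0$.*

For the upper bound we use one noisy copy of $X$ as an instrument for another, a classical device (cf. Fuller [1987]). If $L\ge2$, let $Z'$ be the mean of the first $\lfloor L/2\rfloor$ members of the panel and $Z''$ the mean of the others. If $L=1$ and $K=I$, simulate a white noise $\Xi'$ and put $Z'=Z_1+\varsigma\Xi'$ and $Z''=Z_1-\varsigma\Xi'$. In both cases the two measurement errors are independent, with covariances at most $3tI$.

For each $k\le n$, form $k$ disjoint subsamples of size $N=\lfloor n/k\rfloor$. Let $m=m(N/C_0)$ with $C_0=3\cdot10^6d^5$. On each subsample solve
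$$\sum_iP_mZ'^{(i)}\big(Y^{(i)}-\langle b,Z''^{(i)}\rangle\big)=0,\qquad b\in\mathbb H_m,\tag{5}$$
taking $b=0$ if $m=0$ or if there is no unique solution.

Let $\mathcal C_k$ be the set of $f\in\mathcal F_\gamma^\rho$ such that $\|f-b\|_\omega^2<C_1k\delta_n$ for more than half of these $k$ solutions. The constant $C_1=C_1(\sigma,\rho,d)$ is fixed in the proof. Take the smallest $k$ for which $\mathcal C_k\cap\dots\cap\mathcal C_n$ is non-empty. Let $\widehat\beta$ be the first point of this relatively open set in a fixed dense sequence of $\mathcal F_\gamma^\rho$. If there is no such $k$, put $\widehat\beta=0$. The majority rule goes back to Nemirovski and Yudin [1983], and the intersection over $k$ follows Devroye et al. [2016].

**THEOREM 2 (Upper bound).** *Assume (A.1). Let $K=I$ and $L\geq1$, or let $0\le K\le I$ be arbitrary and $L\ge2$. There is $C$, depending only on $\sigma,\rho,d$, such that for all $n\ge1$, $\varsigma\ge0$, $\Gamma\in\mathcal N_\lambda^d$ and $\beta\in\mathcal F_\gamma^\rho$,*
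$$\mathbb P\big(\|\widehat\beta-\beta\|_\omega^2>Ck\delta_n\big)\le2^{1-k},\qquad k=1,2,\dots$$
*In particular $\mathbb E\|\widehat\beta-\beta\|_\omega^2\le3C\delta_n$, so that $\mathcal R_2$ and $\mathcal R_3$ are of order $\delta_n$.*

Since $\delta_n\le2(1+t)\delta^*_{n,L,\varsigma}$, the earlier upper rate holds without either side condition, and also for $L=1$.

**Examples of rates.** Without Assumption A.2, the quantity $\delta^*_{n,L,\varsigma}$ need not be the minimax rate. Take $t=1$, $\omega_j=1$ and $\gamma_j=1/\lambda_j=e^{j^2-1}$. Along $n=\lceil e^{m^2+(m+1)^2}\rceil$ one has $\delta_n\asymp e^{-(m+1)^2}$, whereas $\delta^*_{n,L,\varsigma}\asymp e^{-m^2}$.

The factor $1+t$ in $V_m$ comes from not knowing $\Gamma$. If $\Gamma$ is known, Lemma 1 below shows that the estimator $\Gamma_m^{-1}n^{-1}\sum_iY^{(i)}P_m\bar Z^{(i)}$ gives $\mathcal R_1\le C\delta_{n(1+t)}$. Thus in (*p-p*), for $1\le t\le\sqrt n$, we have $\mathcal R_2\asymp(t^2/n)^\kappa$ but $\mathcal R_1\le C(t/n)^\kappa$.

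## 4. The exact effect of the noise

Now $n\to\infty$, the panel size $L=L_n$ may vary, and all other parameters are fixed.

**ASSUMPTION (P).** *The weights are those of (p-p). Either $2s+a+1>0$, or $\varsigma>0$ and $L_n$ is bounded.*

For a fixed noisy panel this covers all of (*p-p*). For arbitrary $L_n$ it covers prediction ($s=-a/2$), the slope ($s=0$) and its derivatives. Define
$$\Phi_n(\tau):=\sup_{\beta\in\mathcal F_\gamma^\rho}\sum_{j\ge1}\omega_j\frac{\beta_j^2\,e_j(\beta)}{\beta_j^2+e_j(\beta)},\qquad e_j(\beta):=\big(\sigma^2+\tau\|\beta\|^2\big)\frac{q_j(d)}{n}.\tag{6}$$
This is the variational problem of Pinsker [1980], except that the variances depend on the signal.

**THEOREM 3 (Exact lower bound).** *Under (P), $\mathcal R_i\ge(1-o(1))\,\Phi_n(\tau_i)$ for $i=1,2,3$, with $\tau_i$ as in (2).*

We turn to the estimator. For a subsample $\mathcal S$, let $\widehat g_M^{\mathcal S}$ and $\widehat\Sigma_M^{\mathcal S}$ be the empirical means of $YP_M\bar Z$ and $P_M\bar Z\otimes P_M\bar Z$. Let $\widehat N_M^{\mathcal S}$ be the mean of $P_MW_\ell\otimes P_MW_\ell$ over all contrasts in $\mathcal S$. In settings 1, 2 and 3 respectively, put
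$$\widehat\Gamma_M^{\mathcal S}:=\quad\Gamma_M+\tfrac{d}{d+t}\big(\widehat\Sigma_M^{\mathcal S}-\Sigma_M\big),\qquad\widehat\Sigma_M^{\mathcal S}-tI,\qquad\widehat\Sigma_M^{\mathcal S}-\widehat N_M^{\mathcal S}.$$
The third matrix is the one used by Bereswill and Johannes. The second needs no knowledge of $\varsigma$, because in setting 2 we have $t=\lim_MM^{-1}\|P_M\bar Z^{(1)}\|^2$ almost surely.

Let $h=\lceil\log n\rceil$. Take disjoint subsamples $\mathcal S_0,\dots,\mathcal S_h$ of size $\lfloor n/h^2\rfloor$. Split the rest into equal halves $\mathcal S_+$ and $\mathcal S_-$, discarding at most one observation.

*Dimensions.* Call a power of two $M$ stable if $\epsilon_M:=h^6\sqrt{M/n}\le1$ and $\widehat\Gamma_M^{\mathcal S_0}\ge\epsilon_M\widehat\Sigma_M^{\mathcal S_0}$. Let $\widehat M$ be the largest stable $M$. Put $\mathcal M=\{2^{-i}\widehat M:0\le i<\lceil\log h\rceil\}$ and $M_0=\min\mathcal M$.

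*Newton steps.* For $M\in\mathcal M$, start from $b^0=0$ and apply
$$b\mapsto b+\big(\widehat\Gamma_M^{\mathcal S_0}\big)^{-1}\big(\widehat g_M^{\mathcal S}-\widehat\Gamma_M^{\mathcal S}b\big)$$
with $\mathcal S=\mathcal S_1,\dots,\mathcal S_h$, obtaining $b^1,\dots,b^h$. One more step from $b^h$ with $\mathcal S_\pm$ gives $b^\pm$. Let $U$ and $U'$ be the averages over $M\in\mathcal M$ of $(b^++b^-)/2$ and $(b^+-b^-)/2$. The averaging over $M$ yields the sharp variance bound when $\Gamma$ is not diagonal.

*Shrinkage.* Cut the integers from $h^7$ onwards into consecutive blocks $J=\{k,\dots,k+\lceil k/h\rceil-1\}$. Put $\widetilde\beta_j=U_j$ for $j<h^7$. On each block $J\subset[1,M_0]$ put
$$\widetilde\beta_J=\Big(1-(1+h^{-1})\frac{\|U'_J\|^2}{\|U_J\|^2}\Big)_+U_J.$$
Set the other coordinates to zero and truncate all coordinates to $[-n,n]$. If a step is undefined or $M_0<h^7$, put $\widetilde\beta=0$. Blockwise shrinkage as a means of sharp adaptation is due to Efromovich and Pinsker [1984]; see Cavalier and Tsybakov [2002] for inverse problems.

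**THEOREM 4 (Exact adaptive upper bound).** *Under (P), in each setting $i=1,2,3$, the maximal risk of $\widetilde\beta$ is at most $(1+o(1))\Phi_n(\tau_i)$. Hence*
$$\mathcal R_i\simeq\Phi_n(\tau_i).$$
*In settings 2 and 3 the estimator uses only the data and the basis. It depends on none of $p,s,a,\rho,d,\sigma,\varsigma$.*

The powers of $h$ are chosen to simplify the proof and are not meant for moderate samples.

**Examples of rates (continued).** For a fixed panel the constant is explicit.

**COROLLARY 5 (Critical panel size).** *In (p-p), with $L$ fixed and $\varsigma>0$,*
$$\mathcal R_i\simeq\frac{(2p+2a+1)^{1-\kappa}}{2s+2a+1}\Big(\frac{p-s}{p+s+2a+1}\cdot\frac{d^2\varsigma^2}{nL}\Big)^{\kappa}\max_{0\le x\le\rho}(\rho-x)^{1-\kappa}(\sigma^2+\tau_ix)^\kappa.$$
*Put*
$$L^*:=\frac{2(p-s)}{2s+2a+1}\cdot\frac{\rho\,\varsigma^2}{\sigma^2}.$$
*Then $\mathcal R_2\simeq\mathcal R_1$ if and only if $L\ge L^*$. For $L\geq2$, $\mathcal R_3\simeq\mathcal R_2$ if and only if $L\ge L^*+1$.*

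A least favourable slope spends the amount $x$ of its budget $\rho$ on the first coordinate. That coordinate is easy to estimate, but it carries measurement error into all the others. Below $L^*$, Meister's conclusion that an unknown design law costs nothing therefore fails.

In (*p-e*), Bereswill and Johannes note that $L=2$ recovers the rate for an observed regressor. The constant behaves differently.

**PROPOSITION 6.** *In (p-e), let $L_n$ be arbitrary. Put $x_n=\log n+\log\min(L_n,n)$ if $\varsigma>0$, and $x_n=2\log n$ if $\varsigma=0$. Then $\mathcal R_i\simeq\rho\,x_n^{-(p-s)/a}$ for $i=1,2,3$.*

A bounded noisy panel thus multiplies the risk by $2^{(p-s)/a}$. The noise-free constant is recovered exactly when $L_n\ge n^{1-o(1)}$.

## Appendix: Proofs

We use the following standard facts.

* **(T1)** The van Trees inequality (Gill and Levit [1995]). In a smooth Gaussian model, let the parameters $\theta_j$ have independent, compactly supported $C^1$ prior densities with Fisher informations $\pi_j$. If one observation has information at most $\mathcal I_j$ for $\theta_j$, the Bayes quadratic risk for $\theta_j$ is at least $(n\mathcal I_j+\pi_j)^{-1}$.
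* **(T2)** Bernstein's inequality. Let $G,G'$ be jointly Gaussian and centred, with unit variances. For $x\le\sqrt N$, the mean of $N$ independent copies of $GG'$ is within $x/\sqrt N$ of its expectation, except with probability $2e^{-cx^2}$.
* **(T3)** For $M\le N$, the singular values of an $N\times M$ standard Gaussian matrix are within $\sqrt M+x$ of $\sqrt N$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek [2001]).
* **(T4)** If $G\sim N(0,\Theta)$, then $\|G\|$ is within $(x+1)\|\Theta\|^{1/2}$ of $(\operatorname{tr}\Theta)^{1/2}$, except with probability $2e^{-x^2/2}$.

### A. Three lemmas

Let $D=\operatorname{diag}(\mu_j)$, $Q_m=\Gamma_m^{-1}P_m\Gamma$ and $\beta^m=Q_m\beta$. The first lemma collects Galerkin bounds of the kind used by Cardot and Johannes [2010].

**LEMMA 1.** *Under (A.1), every $\Gamma\in\mathcal N_\lambda^d$ satisfies $d^{-1}D\le\Gamma\le dD$, $\|Q_m\|\le2d$, and*
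$$\|Q_mf-P_mf\|^2\le d^2\sum_{k>m}\frac{\mu_k}{\mu_m}f_k^2,\tag{7}$$
$$\Gamma_m^{-1}+t\Gamma_m^{-2}\le4d^4\operatorname{diag}(q_1,\dots,q_m),\tag{8}$$
$$\|\beta^m-\beta\|_\omega^2\le5d^6\rho B_{m+1}\quad\text{for }\beta\in\mathcal F_\gamma^\rho.\tag{9}$$

*Proof.* We have $d^{-2}D^2\le\Gamma^2\le d^2D^2$, and the square root is operator monotone. This gives the first claim.

The operator $Q_m$ is the orthogonal projection onto $\mathbb H_m$ for the inner product $\langle\Gamma\cdot,\cdot\rangle$. With $f'=f-P_mf$ we have $Q_mf-P_mf=Q_mf'$, and
$$\|Q_mf'\|^2\le\frac d{\mu_m}\langle\Gamma Q_mf',Q_mf'\rangle\le\frac{d^2}{\mu_m}\langle Df',f'\rangle.$$
This proves (7) and $\|Q_m\|\le2d$.

Since $Q_m^*=\Gamma\Gamma_m^{-1}P_m$, we get $\|D\Gamma_m^{-1}\|\le2d^2$. Transposing gives $\Gamma_m^{-2}\le4d^4D^{-2}$ on $\mathbb H_m$. Together with $\Gamma_m^{-1}\le dD^{-1}$, this is (8).

It also follows that $\|Q_mf'\|_\lambda\le2d^3\|f'\|_\lambda$. As $\omega/\lambda$ is non-decreasing,
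$$\|Q_mf'\|_\omega^2\le4d^6\frac{\omega_m}{\lambda_m}\|f'\|_\lambda^2\le4d^6\|f'\|_\omega^2.$$
For $f=\beta$ we have $\|f'\|_\omega^2\le\rho B_{m+1}$, and (9) follows. ∎

The second lemma describes the least favourable submodels. Let $X^0$ have covariance $\Gamma_0=\operatorname{diag}(\nu_j)$. Let $\theta$ be finitely supported with $\theta_1=0$, and put $\beta=b\psi_1+\theta$ for a fixed $b\ge0$. For $\chi\ge0$, let $\Gamma_{\theta,\chi}$ be the covariance operator of
$$X=X^0-\chi\langle\theta,X^0\rangle\psi_1.$$

**LEMMA 2.** *Let $K=I$, and consider either of the submodels*

*(a) $\Gamma=\Gamma_0$, with $v:=\sigma^2+b^2\nu_1t/(\nu_1+t)$;*

*(b) $\Gamma=\Gamma_{\theta,\chi}$, with $v:=\sigma^2+b^2t$ and $\chi=bt/v$.*

*The Fisher information of one observation for $\theta_j$ is at most*
$$\frac{\nu_j^2}{v(\nu_j+t)}\Big(1+\frac{2t\theta_j^2}{v}\Big).\tag{10}$$
*If $b=0$, this holds without the restriction $\theta_1=0$. Moreover, if $\nu=\mu/d'$ with $1\le d'<d$, then $\Gamma_{\theta,\chi}\in\mathcal N_\lambda^d$ for every $\chi\geq0$ with $3\chi\|\theta\|\le1/d'-1/d$.*

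*Proof.* The contrasts carry no information. Put $S=\langle\theta,X^0\rangle$, and let $\xi=\bar Z_1-X_1$ be the error in the first coordinate of $\bar Z$.

In (a), let $Y'=Y-b\nu_1\bar Z_1/(\nu_1+t)$ and $Y''=\bar Z_1$. In (b), let
$$Y'=Y-b\bar Z_1=S+\sigma\varepsilon-b\xi,\qquad Y''=\bar Z_1+\chi Y'=X_1^0+\xi+\chi(\sigma\varepsilon-b\xi).$$
In (b), $\operatorname{Cov}(Y'',Y'-S)=-bt+\chi v=0$, and this covariance also vanishes in (a).

In both cases $(Y,\bar Z_1)\mapsto(Y',Y'')$ is a bijection not involving $\theta$. The law of $Y''$ is free of $\theta$, and $Y''$ is independent of $(Y',(\bar Z_j)_{j\ge2})$. The variable $Y'-S$ is $N(0,v)$ and independent of $(X_j,\bar Z_j)_{j\ge2}$.

Given $(\bar Z_j)_{j\ge2}$, whose law is free of $\theta$, the variable $Y'$ is therefore normal with
$$\text{mean }\sum_j\frac{\theta_j\nu_j\bar Z_j}{\nu_j+t}\qquad\text{and variance }v+\sum_j\frac{\theta_j^2\nu_jt}{\nu_j+t}.$$
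The mean contributes at most $\nu_j^2/(v(\nu_j+t))$ to the information. The variance contributes at most $2\theta_j^2\nu_j^2t^2/(v^2(\nu_j+t)^2)$. This gives (10). If $b=0$, apply the same computation to $Y$ given $\bar Z$.

Finally,
$$\Gamma_{\theta,\chi}-\Gamma_0=-\chi(\psi_1\otimes\Gamma_0\theta+\Gamma_0\theta\otimes\psi_1)+\chi^2\langle\Gamma_0\theta,\theta\rangle\,\psi_1\otimes\psi_1.$$
Since $|f_1|\le\|Df\|$, this operator maps $f$ to a vector of norm at most $(2\chi\|\theta\|+\chi^2\|\theta\|^2)\|Df\|$. That is at most $(1/d'-1/d)\|Df\|$. As $\|\Gamma_0f\|=\|Df\|/d'$ and $2/d'-1/d\le d$, the last claim follows. ∎

The third lemma controls the solution of (5) without requiring the random perturbation to be small in operator norm. The determinant moment in its proof is the one used by Bordenave et al. [2022]. The benefit of asymmetric noise has been stressed by Chen et al. [2021].

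**LEMMA 3.** *Let $G$ be an $m\times(m+1)$ standard Gaussian matrix. Let $H$ be a fixed $(m+1)\times m$ matrix with Frobenius norm $\|H\|_F\le1/20$. The event $\mathcal G=\{\det(I+GH)\ge1/2\}$ has probability at least $1-4/399$, and for all vectors $u,z$,*
$$\mathbb E\big[\langle u,(I+GH)^{-1}Gz\rangle^2\,\mathbf 1_{\mathcal G}\big]\le16\|u\|^2\|z\|^2.$$

*Proof.* Let $H'$ have the same shape as $H$, with $\|H'\|_F<1$ and singular values $y_i$. By rotational invariance, $\det(I+GH')$ has the law of
$$\sum_{J\subset\{1,\dots,m\}}\det(G^0_{JJ})\prod_{i\in J}y_i,$$
where $G^0$ is a square standard Gaussian matrix. Distinct principal minors are orthogonal in $L^2$, as one sees by changing the sign of a row that belongs to only one of them. A minor of order $k$ has second moment $k!$. Hence
$$\mathbb E\big(\det(I+GH')-1\big)^2=\sum_{k\ge1}k!\sum_{|J|=k}\prod_{i\in J}y_i^2\le\frac{\|H'\|_F^2}{1-\|H'\|_F^2}.\tag{11}$$
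With $H'=H$, Chebyshev's inequality gives the first claim.

For the second we may assume $\|u\|\|z\|=1/2$. Almost surely,
$$\det\big(I+G(H+zu^\top)\big)-\det(I+GH)=\det(I+GH)\,\langle u,(I+GH)^{-1}Gz\rangle.$$
Since $\|H+zu^\top\|_F\le0.55$, (11) bounds the $L^2$ norm of the left side by $0.66+0.06<1$. On $\mathcal G$ the determinant on the right is at least $1/2$. The expectation in the lemma is thus at most $4=16\|u\|^2\|z\|^2$. ∎

### B. Proofs for Section 3

**Proof of Theorem 1.** Fix $m$, write $V_m=V_m(n)$, and take $\nu=\mu$. If $t\le1$, use Lemma 2 with $b=0$ and $J=\{1,\dots,m\}$. If $t>1$ and $m\ge2$, use Lemma 2(b) with $b^2=\rho/2$ and $J=\{2,\dots,m\}$. In both cases $v\ge c(1+t)$. For $j\in J$ put
$$\vartheta_j^2=c_0\min(1,B_m/V_m)\frac{(1+t)q_j}{n},\qquad c_0=\frac{\rho(1-1/d)^2}{18}.$$
Let the $\theta_j/\vartheta_j$, $j\in J$, be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and let $\theta$ vanish off $J$.

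Then $\|\theta\|^2\le\|\theta\|_\gamma^2\le B_m^{-1}\sum_J\omega_j\vartheta_j^2\le c_0$. In the second case $\chi\le1/b$, so $3\chi\|\theta\|\le1-1/d$. Thus all parameters under the prior are admissible.

By (10), $n\mathcal I_j\le Cn/((1+t)q_j)\le C\vartheta_j^{-2}$. Hence (T1) gives $\mathcal R_2\ge c\sum_J\omega_j\vartheta_j^2$. If $t>1$, then $\omega_2q_2\ge\lambda_2q_2\ge t\ge\omega_1q_1/2$, so omitting $j=1$ costs at most a factor $3$. Therefore $\mathcal R_2\ge c\min(B_m,V_m)$.

The remaining case $t>1$, $m=1$ follows from $\min(B_2,V_2)\ge B_2\min(B_1,V_1)$. Now maximize over $m$. ∎

**Proof of Theorem 2.** Consider one subsample of size $N$, and let $\widehat b$ solve (5). Suppose first that $m\ge1$. By (4),
$$\frac{1+t}{N}\sum_{j\le m}q_j\le\frac1{C_0},\qquad N-m-1\ge N/2.\tag{12}$$

Let $\Sigma'\le\Gamma_m+3tI$ be the covariance of $P_mZ'$. The variables
$$P_mZ''-\Gamma_m\Sigma'^{-1}P_mZ'\qquad\text{and}\qquad Y-\langle\beta^m,Z''\rangle$$
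are uncorrelated with $P_mZ'$, hence jointly independent of it. Write them as $E^\top\xi$ and $z^\top\xi$, with $\xi\sim N(0,I_{m+1})$ independent of $P_mZ'$. Then $\|E\|^2\le d+3t$, and Lemma 1 gives $\|z\|^2\le\sigma^2+d\rho+12d^2\rho t\le C(1+t)$.

Stack the observations of $P_mZ'$ and $\xi$ as the rows of $\mathbf Z$ and $\boldsymbol\xi$. Put
$$S=\mathbf Z^\top\mathbf Z,\qquad G=S^{-1/2}\mathbf Z^\top\boldsymbol\xi,\qquad A=\Gamma_m^{-1}\Sigma'S^{-1/2}.$$
The matrix $G$ is standard Gaussian and independent of $\mathbf Z$. Equation (5) reads $(A^{-1}+GE)(\widehat b-\beta^m)=Gz$, so
$$\widehat b-\beta^m=A(I+GEA)^{-1}Gz.$$

The inverse Wishart mean is $\mathbb ES^{-1}=\Sigma'^{-1}/(N-m-1)$. With (8) and (12) it gives
$$\mathbb E\,AA^\top\le24d^4N^{-1}\operatorname{diag}(q_j),\qquad\mathbb E\|EA\|_F^2\le72d^5/C_0.$$
So $\|EA\|_F\le1/20$ with probability at least $0.99$. On this event apply Lemma 3 conditionally on $\mathbf Z$, with $H=EA$ and $u=A^\top\psi_j$. We obtain an event $\mathcal G'$ of probability at least $0.97$ such that
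$$\mathbb E\big[\|\widehat b-\beta^m\|_\omega^2\mathbf 1_{\mathcal G'}\big]\le16\|z\|^2\sum_{j\le m}\omega_j(\mathbb EAA^\top)_{jj}\le CV_m(N).$$

By the choice of $m$, and since $N\geq n/(2k)$, both $V_m(N)$ and $B_{m+1}$ are at most $\delta_{N/C_0}\le2C_0k\delta_n$. By (9) and Markov's inequality, we can choose $C_1=C_1(\sigma,\rho,d)>2C_0\rho$ such that
$$\mathbb P\big(\|\widehat b-\beta\|_\omega^2\ge C_1k\delta_n\big)\le1/16.$$
This also holds if $m=0$, since then the loss is at most $\rho B_1\le2C_0\rho k\delta_n$.

The $k$ subsamples are independent, so $\mathbb P(\beta\notin\mathcal C_k)\le2^k16^{-k/2}=2^{-k}$. Thus $\beta\in\mathcal C_k\cap\dots\cap\mathcal C_n$ with probability at least $1-2^{1-k}$, and then $\widehat\beta\in\mathcal C_k$ too. Two strict majorities intersect, so on that event $\|\widehat\beta-\beta\|_\omega^2\le4C_1k\delta_n$.

For $k>n$, the loss is at most $4\rho\le4\rho k\delta_n$, because $\delta_n\ge\min\{B_1,V_1(n)\}\ge1/n$. ∎

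### C. Proofs for Section 4

Constants may now depend on all fixed parameters, but not on $\beta,\Gamma,K$. Note that $t$ and the $\tau_i$ are at most $\varsigma^2$. Define the real number $m=m_n$ and the rate $r_n$ by
$$m^{2p+1}(m^a+tm^{2a})=n,\qquad r_n=m^{2s-2p}.$$
Under (P), both $m$ and $nr_n=m^{2s+a+1}+tm^{2s+2a+1}$ grow at least like a power of $n$.

For fixed $0<\eta\le1$, let $J_\eta$ be the set of integers in $[\eta m,m/\eta]$. For large $n$ and all $\beta\in\mathcal F_\gamma^\rho$,
$$\sum_{j<\eta m}\omega_je_j(\beta)+\sum_{j>m/\eta}\omega_j\beta_j^2\le C\eta^cr_n,\tag{13}$$
with $c,C>0$ free of $\eta$. Indeed, the second sum is at most $\rho\eta^{2(p-s)}r_n$. The first is at most $C\eta^{2s+a+1}r_n$ if $2s+a+1>0$. In the other case of (P) we have $q_j\asymp j^{2a}$, and it is at most $C\eta^{2s+2a+1}r_n$.

Taking $\eta=1$ gives $\Phi_n(\tau_i)\le Cr_n$. Taking $\beta_j^2=cm^{-2p-1}$ for $m\le j\le2m$ in (6) gives the reverse bound. Hence $\Phi_n(\tau_i)\asymp r_n$.

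**Proof of Theorem 3.** We follow the van Trees approach to Pinsker's bound (cf. Belitser and Levit [1995]), applied to the submodels of Lemma 2.

*The prior.* Fix a small $\eta>0$ with $d':=(1-\eta)d>1$. Take any $\beta^\circ\in\mathcal F_\gamma^\rho$, and let $e_j=e_j(\beta^\circ)$ with $\tau=\tau_i$. Put
$$b^2=(1-\eta)\sum_{j<\eta m}(\beta_j^\circ)^2,\qquad\vartheta_j^2=(1-\eta)\min\{(\beta_j^\circ)^2,e_j/\eta\},\quad j\in J_\eta.$$
Indices with $\vartheta_j=0$ are dropped. Let the $\theta_j/\vartheta_j$ be independent, with a fixed compactly supported $C^1$ density of second moment at most $1$ and Fisher information at most $1+\eta$. Such a density is obtained by smoothly truncating and rescaling the normal one. Set $\beta=b\psi_1+\theta$.

Uniformly on the support of the prior, $\|\theta\|\to0$. The variable $\|\beta\|_\gamma^2$ has mean at most $(1-\eta)\rho$. Its variance is at most $C_\eta\max_j\gamma_j\vartheta_j^2\le C_\eta/m$. So $\beta\in\mathcal F_\gamma^\rho$ with prior probability tending to one.

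We claim that admissible covariance operators can be chosen so that, on the support of the prior,
$$n\mathcal I_j\le(1+C\eta+o(1))/e_j,\qquad j\in J_\eta.\tag{14}$$
In proving this we use $b^2=(1-\eta)\|\beta^\circ\|^2+o(1)$.

*Settings 1 and 2.* In setting 1, use Lemma 2(a) with $\nu_1=d$ and $\nu_j=\mu_j/d$ for $j\ge2$. Then $v=\sigma^2+\tau_1b^2$ and $(\nu_j+t)/\nu_j^2=q_j(d)$, which gives (14).

In setting 2, use Lemma 2(b) with $\nu=\mu/d'$. The coefficient $\chi$ is bounded, so $\Gamma_{\theta,\chi}\in\mathcal N_\lambda^d$ for large $n$. Now $v=\sigma^2+\tau_2b^2$ and $q_j(d')\ge(1-\eta)^2q_j(d)$, so (14) holds again.

*Setting 3.* Along any subsequence with $\tau_3\to0$ we have $\Phi_n(\tau_3)\simeq\Phi_n(\tau_2)$, and the bound for $\mathcal R_2$ suffices. We may therefore assume that $L$ is constant and $\varsigma>0$. Put
$$t'=(1-\eta)t,\qquad v=\sigma^2+\frac{b^2t'L}{L-1},\qquad\chi'=\frac{bt'}{(L-1)v},\qquad\chi=\chi'+\frac{bt'}v.$$
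With $\nu=\mu/d'$, take
$$\Gamma=\Gamma_{\theta,\chi},\qquad tK=t'I+\chi'(\psi_1\otimes\Gamma_0\theta+\Gamma_0\theta\otimes\psi_1).$$
Both operators are admissible for large $n$.

Condition on the coordinates $j\ge2$ of $\bar Z$ and of the $W_\ell$, whose law is free of $\theta$. Then $(Y,\bar Z_1)$ and the first coordinates $W_{\ell,1}$ are independent and Gaussian, with respective means
$$w\sum_j\frac{\theta_j\nu_j\bar Z_j}{\nu_j+t'}\qquad\text{and}\qquad\frac{\chi'}{t'}\sum_j\theta_j\nu_jW_{\ell,j},$$
where $w=(1-b\chi,\ \chi'-\chi)^\top=(\sigma^2,-bt')^\top/v$.

At $\theta=0$ their covariances are $t'$ for $W_{\ell,1}$, and
$$\Theta_0=\nu_1(b,1)^\top(b,1)+\operatorname{diag}(\sigma^2,t')$$
for $(Y,\bar Z_1)$. For general $\theta$ the conditional covariances are affine in the $\theta_j^2$, with coefficients $O(\nu_j)$. They therefore converge to these values and contribute only $O(\theta_j^2\nu_j^2)=o(\nu_j^2)$ to the information.

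Since $\Theta_0(1,-b)^\top=vw$, we have $w^\top\Theta_0^{-1}w=(\sigma^2+b^2t')/v^2$. Consequently
$$\mathcal I_j\le(1+o(1))\frac{\nu_j^2}{t'}\Big(\frac{\sigma^2+b^2t'}{v^2}+\frac{(L-1)\chi'^2}{t'}\Big)=(1+o(1))\frac{\nu_j^2}{t'v}.$$
As $q_j(d)\simeq d^2t/\mu_j^2$ on $J_\eta$, this proves (14).

*Conclusion.* We have $\vartheta_j^{-2}\le(1-\eta)^{-1}\{(\beta_j^\circ)^{-2}+\eta/e_j\}$. By (T1) and (14), the Bayes risk for the coordinates in $J_\eta$ is at least
$$(1-C\eta-o(1))\sum_{j\in J_\eta}\omega_j\frac{(\beta_j^\circ)^2e_j}{(\beta_j^\circ)^2+e_j}.$$
Truncating each estimated coordinate to the range of its prior does not increase the loss. After truncation, the loss on $J_\eta$ is at most $C_\eta r_n$. Parameters outside $\mathcal F_\gamma^\rho$ thus contribute $o(r_n)$ to the Bayes risk.

All bounds are uniform in $\beta^\circ$. Take the supremum over $\beta^\circ$, use (13), and let $\eta\downarrow0$. ∎

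**Proof of Theorem 4.** We apply (T2)–(T4) with $x=h$ a number of times that is polynomial in $n$. The exceptional events have total probability at most $n^Ce^{-ch^2}$. The loss is always at most $Cn^C$, so they contribute $o(r_n)$ to the risk. We work outside them, with $n$ large.

*Step 1: the dimensions.* Put
$$T_M=\Sigma_M^{1/2}\Gamma_M^{-1}\Sigma_M^{1/2}\ge I,\qquad\Delta_M=\Sigma_M^{-1/2}\big(\widehat\Gamma_M^{\mathcal S_0}-\Gamma_M\big)\Sigma_M^{-1/2}.$$
Whenever $\epsilon_M\le1$, (T3) and $tK\le\Sigma$ show that $\Delta_M$ and $\Sigma_M^{-1/2}\widehat\Sigma_M^{\mathcal S_0}\Sigma_M^{-1/2}-I$ have norm at most $Ch^{-4}\epsilon_M$. Hence stability implies $\epsilon_M\|T_M\|\le2$, and $\epsilon_M\|T_M\|\le1/2$ implies stability.

The norm $\|T_M\|=\sup_{f\in\mathbb H_M}\langle\Sigma f,f\rangle/\langle\Gamma f,f\rangle$ is non-decreasing in $M$. So $\epsilon_M\|T_M\|\le2$ for all $M\in\mathcal M$.

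Moreover $\|T_M\|\le1+dtM^a$, and for $M\ge m$,
$$\epsilon_M^2\|T_M\|^2\le Ch^{12}Mq_M/n\le Ch^{12}(M/m)^{2a+1}m^{-2p}.$$
Thus $\widehat M\ge m^{1+p/(2a+1)}$. Since $M_0\ge\widehat M/h$, we get $M_0/m\to\infty$. By (9), the average $\bar\beta$ of the $\beta^M$, $M\in\mathcal M$, satisfies
$$\|\bar\beta-\beta\|_\omega^2=o(r_n).\tag{15}$$

*Step 2: linearization.* Let $\alpha=d/(d+t)$ in setting 1 and $\alpha=1$ otherwise. Let $\mathcal E^{\mathcal S}(u,b)$ be the centred empirical mean over $\mathcal S$ of $\langle u,\bar Z\rangle(Y-\alpha\langle b,\bar Z\rangle)$. In setting 3, add to it the centred mean of $\langle u,W_\ell\rangle\langle b,W_\ell\rangle$ over all contrasts. For $u,b\in\mathbb H_M$,
$$\langle u,\widehat g_M^{\mathcal S}-\widehat\Gamma_M^{\mathcal S}b\rangle=\langle u,\Gamma_M(\beta^M-b)\rangle+\mathcal E^{\mathcal S}(u,b).$$
Write $\|f\|_\Sigma^2=\langle\Sigma f,f\rangle$. For $u,b,b'$ independent of $\mathcal S$, (T2) gives
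$$\begin{aligned}|\mathcal E^{\mathcal S}(u,b)|&\le Ch|\mathcal S|^{-1/2}\|u\|_\Sigma(1+\|b\|_\Sigma),\\|\mathcal E^{\mathcal S}(u,b)-\mathcal E^{\mathcal S}(u,b')|&\le Ch|\mathcal S|^{-1/2}\|u\|_\Sigma\|b-b'\|_\Sigma.\end{aligned}\tag{16}$$

Fix $M\in\mathcal M$ and write $T,\Delta$ for $T_M,\Delta_M$. Put $w^i=\Sigma_M^{-1/2}\Gamma_M(b^i-\beta^M)$. Define $\zeta^i\in\mathbb H_M$ by $\langle u,\zeta^i\rangle=\mathcal E^{\mathcal S_i}(\Sigma_M^{-1/2}u,b^{i-1})$. Define $w^\pm,\zeta^\pm$ in the same way for the last step. The Newton step becomes
$$w^i=Aw^{i-1}+(I-A)\zeta^i,\qquad A:=I-(I+\Delta T)^{-1}.$$
By Step 1, $\|A\|\le Ch^{-4}$. Also $TA=A^\top T$, because $T(I-A)=(T^{-1}+\Delta)^{-1}$ is symmetric.

Let $y_i=\|Tw^i\|=\|b^i-\beta^M\|_\Sigma$, so that $\|w^0\|\le y_0\le C$. By (16), $\|\zeta^i\|\le Ch^{-4}\epsilon_M(1+y_{i-1})$. Hence
$$y_i\le\|A\|y_{i-1}+2\|T\|\|\zeta^i\|\le Ch^{-4}(1+y_{i-1}),$$
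and $y_i\le Ch^{-4}$ for all $i\ge1$.

Now
$$w^h=A^hw^0+\sum_{i=1}^hA^{h-i}(I-A)\zeta^i,\qquad w^\pm-\zeta^\pm=A(w^h-\zeta^\pm).$$
The matrix $A$ depends only on $\mathcal S_0$, and $\|A\|^h\le1/n$. Applying (16) term by term gives, for $u$ depending only on $\mathcal S_0$,
$$|\langle u,w^\pm-\zeta^\pm\rangle|\le Ch^{-2}n^{-1/2}\|u\|.$$

Take $u=\Sigma_M^{1/2}\Gamma_M^{-1}\psi_j$. Then $\langle u,w^\pm\rangle=b_j^\pm-\beta_j^M$, and $\|u\|^2\le Cq_j$ by (8). By (7), $\|b^h-\beta\|_\Sigma\le y_h+CM^{-p}\le Ch^{-4}$. So (16) lets us replace $b^h$ by $\beta$ in $\zeta^\pm$. Averaging over $M$, we obtain for $j\le M_0$
$$U_j\pm U_j'=\bar\beta_j+\mathcal E^{\mathcal S_\pm}(\phi_j,\beta)+O\big(h^{-2}\sqrt{q_j/n}\big),\qquad\phi_j:=\frac1{|\mathcal M|}\sum_{M\in\mathcal M}\Gamma_M^{-1}\psi_j.\tag{17}$$

*Step 3: the variances.* Let $\Omega_{jk}=\langle\Sigma\phi_j,\phi_k\rangle$. We claim that
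$$\Omega\le C\operatorname{diag}(q_j),\qquad d^{-3}q_j\le\Omega_{jj}\le(1+o(1))\,q_j(d).\tag{18}$$
The matrix bound follows from (8) by convexity.

Since $\langle\Gamma\phi_j,\psi_j\rangle=1$, the Cauchy–Schwarz inequality shows that $\langle\Gamma\phi_j,\phi_j\rangle$ and $\|\phi_j\|$ are both at least $1/(d\mu_j)$. With $K\ge d^{-1}I$, this gives the lower bound.

For the upper bound, convexity gives $\langle\Gamma\phi_j,\phi_j\rangle\le\max_M(\Gamma_M^{-1})_{jj}\le d/\mu_j$. Next, $|g_j|\le(d/\mu_j)\|\Gamma g\|$ for all $g\in\mathbb H$. By the Riesz theorem, there is $f$ with $\Gamma f=\psi_j$ and $\|f\|\le d/\mu_j$. Then $\Gamma_M^{-1}\psi_j=Q_Mf$. As the elements of $\mathcal M$ are powers of two, (7) yields
$$\sum_{M\in\mathcal M}\|Q_Mf-P_Mf\|^2\le d^2\sum_kf_k^2\sum_{M\in\mathcal M,\,M<k}(M/k)^a\le2d^2\|f\|^2.$$
Hence $\|\phi_j\|\le(1+d\sqrt{2/|\mathcal M|})\,d/\mu_j$. Since $|\mathcal M|\to\infty$, (18) follows.

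*Step 4: the noise in one block.* Condition on $\mathcal S_0$. Let $J$ be a block with first index $k$, so $|J|\ge h^6$. Put $R=Y-\alpha\langle\beta,\bar Z\rangle$ and $R_\ell=\langle\beta,W_\ell\rangle$. Terms involving $R_\ell$ are present only in setting 3.

We have $\operatorname{Var}R\le\sigma^2+\{(1-\alpha)^2d+\alpha^2t\}\|\beta\|^2$ and $\operatorname{Var}R_\ell\le t\|\beta\|^2$. In each setting, therefore,
$$\sigma^2\le\operatorname{Var}R,\qquad\operatorname{Var}R+\frac{\operatorname{Var}R_\ell}{L-1}\le\sigma^2+\tau_i\|\beta\|^2.$$

Decompose $(\langle\phi_j,\bar Z\rangle)_{j\in J}=G+zR/\sqrt{\operatorname{Var}R}$, with $G$ independent of $R$. Then $\operatorname{Cov}G=\Omega_{JJ}-zz^\top$, and $\|z\|^2\le Cq_k$ by (18). Unless $R_\ell=0$, decompose $(\langle\phi_j,W_\ell\rangle)_{j\in J}$ in the same way with respect to $R_\ell$. Its covariance is at most $\Omega_{JJ}$.

Insert these decompositions in (17). By (T2), the terms in $R^2$ and $R_\ell^2$ contribute vectors of norm $O(h\sqrt{q_k/n})$ to $U_J$ and $U'_J$.

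Given all values of $R$ and $R_\ell$, the other terms contribute to $U_J$ and to $U_J'$ centred Gaussian vectors with one and the same covariance $\Theta$. The empirical second moments of $R$ and $R_\ell$ are $1+o(1)$ times their variances, and $2|\mathcal S_+|\simeq n$. Hence
$$\frac{\sigma^2}{2n}(\Omega_{JJ}-zz^\top)\le\Theta\le(1+o(1))\frac{\sigma^2+\tau_i\|\beta\|^2}{n}\,\Omega_{JJ}.$$
By (18), $\|\Theta\|\le Cq_k/n$, and $N_J:=\operatorname{tr}\Theta$ satisfies
$$c|J|q_k/n\le N_J\le(1+o(1))\,|J|\,e_k(\beta).\tag{19}$$

Put $S_J=\|\bar\beta_J\|^2$ and $\xi=U_J-\bar\beta_J$. The non-Gaussian terms above, including the remainder in (17), have norm $O(h^{-2}\sqrt{N_J})$. So (T4) gives
$$\|\xi\|^2,\ \|U_J'\|^2=(1+O(h^{-2}))N_J,\qquad|\langle\xi,\bar\beta_J\rangle|\le Ch^{-2}\sqrt{S_JN_J}.$$

*Step 5: shrinkage.* It follows that $\|U_J\|^2=(1+O(h^{-2}))(S_J+N_J)$. Because of the factor $1+h^{-1}$, the shrinkage coefficient $\widehat c$ of the block satisfies
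$$0\le\widehat c\le\frac{S_J}{S_J+N_J},\qquad1-\widehat c\le\Big(1+\frac2h\Big)\frac{N_J}{S_J+N_J}.$$
Thus, simultaneously for all blocks,
$$\|\widehat c\,U_J-\bar\beta_J\|^2\le(1+o(1))\big\{(1-\widehat c)^2S_J+\widehat c^{\,2}N_J\big\}\le(1+o(1))\frac{S_JN_J}{S_J+N_J}.$$

By (16) and (17), the coordinates $j<h^7$ contribute $O(h^C/n)=o(r_n)$. The coordinates of $\beta$ beyond the last block have indices above $M_0/2$, and they also contribute $o(r_n)$. The final truncation does not increase the loss.

Within a block, each of $\omega_j,\gamma_j,q_j(d)$ varies by a factor $1+O(1/h)$. The map $y\mapsto y\sqrt{N_J/(y^2+N_J)}$ is 1-Lipschitz. By Minkowski's inequality and (15), we may therefore replace $\bar\beta$ by $\beta$. Using (19), we get
$$\|\widetilde\beta-\beta\|_\omega\le(1+o(1))\Big(\sum_j\omega_j\frac{(\beta_j^\flat)^2e_j(\beta)}{(\beta_j^\flat)^2+e_j(\beta)}\Big)^{1/2}+o(\sqrt{r_n}).$$
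Here $(\beta_j^\flat)^2=\|\beta_J\|^2/|J|$ on each block used, and $\beta_j^\flat=\beta_j$ elsewhere.

We have $\|\beta^\flat\|=\|\beta\|$ and $(1+1/h)^{-p}\beta^\flat\in\mathcal F_\gamma^\rho$. The sum is thus at most $(1+1/h)^{2p}\Phi_n(\tau_i)$, which completes the proof. ∎

**Proof of Corollary 5.** By (13), we may restrict the sum in (6) to $J_\eta$ and afterwards let $\eta\downarrow0$.

Put $x=\sum_{j<\eta m}\beta_j^2$. Then $\|\beta\|^2=x+o(1)$, and the part $\theta$ of $\beta$ on $J_\eta$ satisfies $\|\theta\|_\gamma^2\le\rho-x$. Conversely, every such pair $(x,\theta)$ is realized by $\sqrt x\,\psi_1+\theta$. On $J_\eta$ we have $e_j(\beta)\simeq yj^{2a}$, where $y=(\sigma^2+\tau x)d^2t/n$.

Hence $\Phi_n(\tau)$ is asymptotically the maximum over $x\in[0,\rho]$ of
$$\sup_{\|\theta\|_\gamma^2\le\rho-x}\ \sum_jj^{2s}\frac{\theta_j^2\,yj^{2a}}{\theta_j^2+yj^{2a}}.$$
This problem is concave in $(\theta_j^2)$. By Lagrange's conditions, its maximizer is $\theta_j^2=yj^{2a}((N/j)^{p-s}-1)_+$, with $N$ determined by the constraint. For $x<\rho$, Riemann sums give
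$$\rho-x\simeq\frac{(p-s)\,yN^{2p+2a+1}}{(p+s+2a+1)(2p+2a+1)},\qquad\text{value}\simeq\frac{(p-s)\,yN^{2s+2a+1}}{(p+s+2a+1)(2s+2a+1)}.$$
Eliminating $N$ gives the stated expression for each $x$. After multiplication by $n^\kappa$ the convergence is uniform in $x$, because the value is monotone in the radius and in $y$, and the limit is continuous.

The function $x\mapsto(\rho-x)^{1-\kappa}(\sigma^2+\tau x)^\kappa$ is strictly log-concave. Its maximum is at $0$ exactly when
$$\tau\le\frac{(1-\kappa)\sigma^2}{\kappa\rho}=\frac{\varsigma^2}{L^*}.$$
The maximal value is therefore constant in $\tau$ up to this threshold and strictly increasing beyond it. Since $\tau_1<\tau_2<\tau_3$, both equivalences follow. ∎

**Proof of Proposition 6.** Fix $\eta\in(0,1)$. From the definitions,
$$q_j\le Cn^{1-\eta}\ \text{ if }j^{2a}\le(1-\eta)x_n,\qquad q_j\ge cn^{1+\eta}\ \text{ if }j^{2a}\ge(1+\eta)x_n.$$

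For the lower bound, take the first $j$ in the second range, $\Gamma=D$ and $\beta=\pm\sqrt{\rho/\gamma_j}\,\psi_j$. Conditioning on $\bar Z$ shows that the Kullback–Leibler divergence between the two samples is at most $2n\rho/(\sigma^2q_j)\to0$. The two-point Bayes risk is at least $\rho B_j$ times one minus the total variation distance. Hence $\mathcal R_1\ge(1-o(1))\rho B_j$.

For the upper bound, apply Theorem 2 with the loss weights $\omega_j'=q_1/q_j$. They satisfy (A.1), because $q_j$ is non-decreasing and $\lambda_jq_j=\mu_j+t$ is non-increasing. Taking the dimension $\lceil(3\log n)^{1/(2a)}\rceil$ in (3) gives
$$\mathbb E\|\widehat\beta-\beta\|_{\omega'}^2\le C(\log n)^{1/(2a)}/n.$$
Let $k$ be the last index in the first range. Then
$$\mathbb E\|P_k\widehat\beta-\beta\|_\omega^2\le\rho B_{k+1}+\max_{j\le k}\frac{\omega_j}{\omega_j'}\,\mathbb E\|\widehat\beta-\beta\|_{\omega'}^2\le\rho B_{k+1}+C(\log n)^Cn^{-\eta}.$$
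Since $B_j=j^{-2(p-s)}$, letting $\eta\downarrow0$ proves the claim. ∎

## References

1. E. Belitser and B. Levit. On minimax filtering over ellipsoids. *Mathematical Methods of Statistics*, 4, 1995.
2. M. Bereswill and J. Johannes. On the effect of noisy observations of the regressor in a functional linear model. ISBA Discussion Paper 2011/39, Université catholique de Louvain, 2011.
3. M. Bereswill and J. Johannes. On the effect of noisy measurements of the regressor in functional linear models. *TEST*, 22, 2013.
4. C. Bordenave, D. Chafaï, and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probability Theory and Related Fields*, 182, 2022.
5. Cai and Li. Work on discretely observed functional linear regression, 2026, as described in Yan and Yao [2026b].
6. H. Cardot and J. Johannes. Thresholding projection estimators in functional linear models. *Journal of Multivariate Analysis*, 101:395–408, 2010.
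7. L. Cavalier and A. Tsybakov. Sharp adaptation for inverse problems with random noise. *Probability Theory and Related Fields*, 123, 2002.
8. Y. Chen, C. Cheng, and J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *The Annals of Statistics*, 49, 2021.
9. F. Comte and J. Johannes. Adaptive functional linear regression. *The Annals of Statistics*, 40:2765–2797, 2012.
10. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.
11. L. Devroye, M. Lerasle, G. Lugosi, and R. Oliveira. Sub-Gaussian mean estimators. *The Annals of Statistics*, 44, 2016.
12. S. Efromovich and M. Pinsker. A learning algorithm for nonparametric filtering. *Automation and Remote Control*, 45, 1984.
13. W. Fuller. *Measurement Error Models*. Wiley, 1987.
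14. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
15. P. Hall and J. Horowitz. Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, 35:70–91, 2007.
16. A. Meister. Asymptotic equivalence of functional linear regression and a white noise inverse problem. *The Annals of Statistics*, 39:1471–1495, 2011.
17. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
18. M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16, 1980.
19. S. Sphabmixay. Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671, 2026.
20. S. Yan and F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026a.
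21. S. Yan and F. Yao. Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228, 2026b.
22. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. Preprint, arXiv:2612.42617.
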